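# Width Is Not a Repair: Generic Selection Failure in Neural Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Population conditional flow matching (CFM) can miss an available correct generator under every positive reweighting of its loss. This was shown for a tailored one-parameter class in the plane, leaving open whether it happens for neural networks, and how often. We prove that it is generic for multilayer networks with a tanh first layer and a scalar skip connection. In any dimension and at any depth, let the target be generated by almost any teacher whose layers are at least as wide as the data, and give the student one more first-layer neuron. Then no population minimizer generates the target, whatever the coupling, standard interpolation schedule and positive-definite weight depending on time and state. The proof shows that a single endpoint law determines the teacher's velocity field among networks of all widths. For independent straight-line CFM with bounded parameters, all time weightings share a positive error floor. The extra neuron matters: in dimension at least two, a suitable weight selects the teacher when the widths are equal.

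## 1 Introduction

A wider network fits velocities better, and this can make it impossible to train into an exact generator. CFM regresses on the velocity of an interpolation (Lipman et al., 2023; Liu et al., 2023; Albergo et al., 2023). A model may reach the target along a different route, for which the regression gives it no credit.

Anonymous (2027, Theorem 1) proved that reweighting need not close this gap. In their planar squeeze class, with independent Gaussian endpoints, every positive-definite weight depending on time and state excludes the correct generator. The single fitted direction is chosen parallel to the regression residual, and an arbitrarily small tilt makes repair possible. Their second construction resists changes of coupling and certain weights separately, but is repaired when both change together. They leave two questions open: failure at neural population minimizers, and prevalence.

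We answer both for a family of multilayer perceptrons:

1. **Generic exclusion in neural classes.** For almost every teacher, one extra neuron excludes every correct network under all weights, couplings and standard schedules, chosen jointly (Theorem 1). The main step determines the whole correct set (Theorem 2).
2. **Error floors.** For independent straight-line CFM, one floor covers all time-only matrix weights, and another covers state-dependent weights of bounded contrast. In dimension at least two the contrast bound cannot be removed (Theorem 3).
3. **A width threshold.** At equal widths, ordinary CFM still fails for almost every teacher, but in dimension at least two a weight of finite contrast repairs it (Theorem 4).

**Approximation and identifiability.** Velocity-error bounds control the endpoint when the reference field is well approximated (Benton et al., 2023). Beltran-Velez et al. (2026) and Zhou (2026) construct fields with small regression error and poor samples. We instead study exact minimizers in a class that contains a correct generator. In general many fields share one endpoint law (Han et al., 2026), and Botvinick-Greenhouse & Yang (2026) use several measures to recover a map or a field. Fefferman (1994) and Vlačić & Bölcskei (2019) identify a network from its input–output function, whereas we are given only one distribution produced by its flow.

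## 2 A student can reach its teacher's law

Consider fields on $[0,1]\times\mathbb R^d$ of the form

$$v(t,x)=sx+N(t,x),\qquad N(t,x)=G\big((\tanh(w_j\cdot x+c_jt+b_j))_{j\le m_1}\big).\tag{1}$$

There are $L\ge1$ hidden layers, of widths $m=(m_1,\dots,m_L)$. The head $G$ alternates affine maps, with matrices $A_2,\dots,A_{L+1}$, and a fixed activation: tanh, logistic or SiLU. For $L=1$ it is affine. The parameter $\theta$ collects the skip $s\in\mathbb R$ and all weights and biases. Let $\mathcal V_{m,B}$ be the class with $\|\theta\|_\infty\le B$, where $B=\infty$ is allowed.

The source is $p_0=\mathcal N(0,I)$, and $q_1^v$ is its image under the time-one flow of $v$. A *teacher* $v_*$, with widths $k$ and parameter $\theta_*$, defines the target $p_1=q_1^{v_*}$. A field is *correct* if $q_1^v=p_1$. We always take $B>\|\theta_*\|_\infty$. If $m_l\ge k_l$ for all $l$, padding with zeros gives $v_*\in\mathcal V_{m,B}$.

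**Paths and weights.** Take any coupling $(X_0,Y)$ of $p_0$ and $p_1$, and an independent standard Gaussian $\Xi$. A *standard path* is

$$X_t=\alpha_tX_0+\beta_tY+\gamma_t\Xi.$$

Here $(\alpha,\beta,\gamma)$ is absolutely continuous and runs from $(1,0,0)$ to $(0,1,0)$, and $\alpha,\beta,\gamma^2$ extend to real-analytic functions of polynomial growth on $\mathbb R$. Straight-line, trigonometric and Brownian-bridge schedules qualify.

Let $T$ be an independent uniform time. Put $Z=(T,X_T)$, $\mu=\mathrm{Law}(Z)$, $U=\dot X_T$, $u(Z)=\mathbb E[U\mid Z]$ and $e=v_*-u$. A weight $W(Z)$ is *admissible* if it is symmetric positive definite and

$$\mathcal R_W(v)=\mathbb E\big[(v(Z)-U)^\top W(v(Z)-U)\big]$$

is finite on the class. The weight, path and coupling may all be designed with knowledge of the teacher.

**Generic teachers.** Call a teacher *generic* if:

- **(G1)** $s\ne0$, and the vectors $w_j$ span $\mathbb R^d$ and are linearly independent over $\mathbb Q$.
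- **(G2)** No column of $A_{L+1}$ vanishes, and each column of $A_2,\dots,A_L$ has nonzero entries with irrational pairwise ratios.
- **(G3)** The Jacobian of $G$ has rank $d$ at every point of $\{-1,1\}^{k_1}$.

If $\min_lk_l\ge d$, Lebesgue-almost every teacher is generic. This is immediate for (G1) and (G2). For (G3), fix a vertex, take matrices consisting of an identity block $I_d$ padded with zeros, and choose biases that make the head's preactivations vanish there. A $d\times d$ minor is then nonzero, so by analyticity it is nonzero for almost every head.

For example, $v_*(t,x)=x+\tanh x$, with tanh applied coordinatewise, is generic with $L=1$ and $k_1=d$.

## 3 Why one extra neuron defeats every weight

**Theorem 1 (No weight, coupling or schedule selects a correct network).** *Let $v_*$ be generic, and let $m_1>k_1$ and $m_l\ge k_l$ for $l\ge2$. For every coupling, standard path and admissible weight, every correct $v\in\mathcal V_{m,B}$ satisfies*

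$$\mathcal R_W(v)>\inf_{\mathcal V_{m,B}}\mathcal R_W.\tag{2}$$

*If $B<\infty$, population minimizers exist and none is correct.*

*If $W\succ0$ may also depend on $(X_0,Y,\Xi)$, still with finite risk, then a correct minimizer exists if and only if $\mathbb E[W(v_*(Z)-U)\mid Z]=0$ almost surely.*

The weights need no upper or lower spectral bound. By the last statement, a label-dependent weight succeeds only if it makes the teacher the unrestricted regression solution. In the squeeze class, one scalar balance condition was enough (Anonymous, 2027, Appendix H).

The difficulty is that a wide student might use its extra neurons to reach $p_1$ by another route. The next result rules this out.

**Theorem 2 (One endpoint law determines the field).** *Let $v_*$ be generic. If a network (1) of the same depth, with arbitrary widths and parameters, satisfies $q_1^v=q_1^{v_*}$, then $v=v_*$ on $[0,1]\times\mathbb R^d$.*

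**Proof mechanism.** Far from the origin, in most directions, the first layer saturates and the network is a series of decaying exponentials in $x$. Since $s\neq0$, a remote trajectory is closest to the origin at one end of the time interval. The leading difference between two networks acts mainly there, and the rest of the trajectory cannot cancel it. Equal endpoint laws therefore force the fields to agree up to a time-dependent translation. Such a translation would move the first-layer complex poles nonlinearly in time, which no network of the same depth can do. Appendix A gives the proof.

Every correct student thus computes the teacher's field, which can be realized with one neuron unused. Switching that neuron on lowers the risk unless $u=v_*$. This equality never holds: continued to all real times, the teacher flow's second moment grows exponentially, while that of a standard path grows polynomially. Appendix B proves these steps.

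## 4 When the error has a floor, and when reweighting works

In this section the endpoints are independent, $X_t=(1-t)X_0+tY$, $B<\infty$ and $\min_lk_l\ge d$.

**Theorem 3 (Floors depend on what the weight can see).** *For almost every teacher and every $m$ as in Theorem 1:*

*(a) There is $\delta>0$ such that $W_2(q_1^v,p_1)\ge\delta$ for every admissible time-only matrix weight and every population minimizer $v\in\mathcal V_{m,B}$.*

*(b) For each $\kappa<\infty$, the same holds with some $\delta_\kappa>0$ for all weights satisfying $I\preceq W(t,x)\preceq\kappa I$.*

*(c) If $d\ge2$, there are weights $I\preceq W_\kappa(t,x)\preceq\kappa I$ whose minimizers have endpoint error tending to zero as $\kappa\to\infty$.*

Part (a) covers every positive time-sampling density, however concentrated. Part (c) shows that the floor common to all weights, which the squeeze class has, is false here when $d\ge2$. Increasingly extreme weights approach the target, although by Theorem 1 none attains it.

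**Theorem 4 (Equal widths).** *For almost every teacher:*

*(a) For $W=I$ and any widths $m_l\ge k_l$, including $m=k$, no correct parameter is a stationary point of the risk.*

*(b) If $d\ge2$ and $m=k$, there is a weight $I\preceq W(t,x)\preceq\kappa I$, with $\kappa<\infty$, for which $v_*$ is the unique minimizing field in $\mathcal V_{k,B}$.*

For one hidden layer and $d\ge2$, the threshold is exact: repair is possible at the teacher's width and impossible at every larger width.

**Why repair returns.** No nonzero tangent direction at the teacher is everywhere parallel to $e$. By the criterion of Anonymous (2027, Theorem 2), a matrix weight can then make the teacher stationary. A heavy penalty on errors orthogonal to $e$ turns stationarity into global optimality. Appendix C constructs the weight directly and proves both theorems.

## 5 Discussion

In these architectures, exclusion under all positive weights needs no alignment between features and residual. It holds for almost every teacher and survives joint changes of weight, schedule and coupling, including optimal-transport couplings (Tong et al., 2024) and reflow couplings (Liu et al., 2023).

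Several ingredients are borrowed. The selection problem and its hierarchy of weights are due to Anonymous (2027). Lemma A.3 adapts Fefferman's (1994) analysis of accumulating poles. That an added neuron lowers a nonzero regression error goes back to the discriminatory property of Cybenko (1989) and Hornik (1991); see Jentzen & Riekert (2024, Proposition 3.11). That fact excludes only a representation with an unused neuron. Theorem 2 extends the exclusion to the whole correct set, and Lemma B.3 extends it to all couplings.

The results concern exact ODE sampling, a tanh first layer and a scalar skip. They do not cover finite-step samplers or the SiLU network with a matrix skip used in the experiments of Anonymous (2027). Our floors come from compactness and are not explicit. The repairing weight uses the teacher, so it is not a training method.

## A The correct set

### A.1 Fields and densities at infinity

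Call $M$ *saturating* if $M(t,x)=\mathcal G(t,y)$ with $y_j=\tanh(w_j\cdot x+b_j(t))$ for $j\le n$. Here each $w_j\ne0$, each $b_j$ is real-analytic on $[0,1]$, and $\mathcal G$ is real-analytic near $[0,1]\times[-1,1]^n$.

Every $N$ in (1) is saturating, since units with $w_j=0$ can be absorbed into $\mathcal G$. Saturating fields are analytic and bounded, with bounded spatial derivatives. They are closed under linear combinations and analytic shifts $x\mapsto x-f(t)$.

A direction $\xi$ is *regular* if $w_j\cdot\xi\neq0$ for all the fields under consideration. Changing signs, assume $w_j\cdot\xi>0$. Then $w_j\cdot x\ge c|x|$ in a narrow open cone about $\xi$. With $\zeta_j=\exp(-2w_j\cdot x)$,

$$y_j=\frac{1-\zeta_j\exp(-2b_j(t))}{1+\zeta_j\exp(-2b_j(t))}.$$

Hence $M$ is holomorphic in $(t,\zeta)$ near $[0,1]\times\{0\}$. For large $x$ in the cone, its Taylor series in $\zeta$ gives

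$$M(t,x)=\sum_\lambda g_\lambda(t)e^{-\lambda\cdot x},\qquad \lambda\in\Big\{2\sum_j n_jw_j:\ n_j\in\mathbb Z_{\ge0}\Big\},\tag{3}$$

with analytic coefficients. Truncation at degree $K$ in $\zeta$ leaves an error $O(e^{-cK|x|})$, uniformly in $t$, and the same holds after differentiating in $x$.

If $M\not\equiv0$, analyticity implies that some $g_\lambda\not\equiv0$. Move $\xi$ slightly, avoiding countably many hyperplanes, so that the numbers $\lambda\cdot\xi$ are distinct. Only finitely many lie below any bound. Let $\lambda$ give the least one with $g:=g_\lambda\not\equiv0$. In a narrower cone, for some $\delta>0$,

$$M=g(t)e^{-\lambda\cdot x}+O(e^{-\lambda\cdot x-\delta|x|}),\qquad \operatorname{div}M=-\lambda\cdot g(t)e^{-\lambda\cdot x}+O(e^{-\lambda\cdot x-\delta|x|}).\tag{4}$$

The same argument shows that the coefficients in (3) are unique. It also isolates a leading term when the coefficients are affine in $x$.

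**Lemma A.1.** *Let $v=sx+M$ with $M$ saturating, and let $\rho_t$ be the density of its flow from $p_0$. In a narrow cone about a regular direction, put $h=g_0$ and solve $H'=sH+h$, $H(0)=0$. Let $\varphi_t$ be the density of $\mathcal N(H(t),e^{2st}I)$. As $|x|\to\infty$ in the cone, uniformly in $t$,*

$$\rho_t(x)/\varphi_t(x)\to1,\qquad \nabla\log\rho_t(x)=-e^{-2st}x+o(|x|).$$

*On all of $\mathbb R^d$, $\rho_1/\varphi_1\le e^{C(1+|x|)}$.*

*Proof.* Let $\Psi_\tau(x)$ be the position at time $\tau$ of the trajectory through $(t,x)$. Since $M$ is bounded, $\Psi_\tau(x)=e^{s(\tau-t)}x+O(1)$. For large $x$, the trajectory therefore stays in a slightly wider cone, where $M-h$ and $\partial_xM$ are exponentially small. Variation of constants gives

$$\Psi_0(x)=e^{-st}(x-H(t))+O(e^{-\delta|x|}),\qquad \partial_x\Psi_0=e^{-st}I+o(1).$$

Liouville's formula (see Chen et al., 2018) reads

$$\log\rho_t(x)=\log p_0(\Psi_0(x))-std-\int_0^t\operatorname{div}M(\tau,\Psi_\tau(x))\,d\tau.$$

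The integral and its gradient are bounded everywhere, and the integral is $o(1)$ in the cone. All three claims follow. ∎

### A.2 Only a moving frame preserves the endpoint

**Proposition A.2.** *Let $v=sx+M$ and $\tilde v=\tilde sx+\tilde M$, with $M,\tilde M$ saturating and $s\neq0$. If their endpoint laws agree, then $\tilde s=s$ and*

$$\tilde v(t,x)=v(t,x-f(t))+f'(t)\tag{5}$$

*for an analytic $f$ with $f(0)=f(1)=0$.*

*Proof.* Apply Lemma A.1 to both fields in a common cone. The quadratic polynomial $\log(\tilde\varphi_1/\varphi_1)$ tends to zero there, so it vanishes. Thus $\tilde s=s$ and $\tilde H(1)=H(1)$.

Put $f=\tilde H-H$, and let $v^f$ be the right side of (5). Its trajectories are those of $v$ shifted by $f(t)$, so it has the same endpoint law. The difference $\Delta=\tilde v-v^f$ is saturating, and its constant coefficient is $\tilde h-h-(f'-sf)=0$.

Let $\rho_t$ and $\tilde\rho_t$ be the densities for $v^f$ and $\tilde v$. Along a trajectory $x(t)$ of $\tilde v$, the two continuity equations give

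$$\frac{d}{dt}\log\frac{\tilde\rho_t}{\rho_t}(x(t))=-S(t),\qquad S(t)=(\operatorname{div}\Delta+\Delta\cdot\nabla\log\rho_t)(t,x(t)).$$

The densities agree at both ends, so $\int_0^1S=0$ on every trajectory.

Suppose $\Delta\not\equiv0$, and take its leading term $g(t)e^{-\lambda\cdot x}$ as in (4). Necessarily $\lambda\ne0$. Let $t_*\in\{0,1\}$ be the unique minimizer of $e^{st}$ on $[0,1]$, and put $\tau=|t-t_*|$. By analyticity, $g(t)=\tau^p(\bar g+O(\tau))$ for some integer $p\ge0$ and $\bar g\ne0$.

Choose a unit vector $\xi$ inside the cone of (4) with $\bar g\cdot\xi\ne0$, and put $\ell=e^{st_*}\lambda\cdot\xi>0$. The trajectory from $R\xi$ is $x(t)=e^{st}R\xi+O(1)$. By (4) and Lemma A.1, as $R\to\infty$,

$$S(t)=-Re^{-st}e^{-\lambda\cdot x(t)}\big\{g(t)\cdot\xi+o(1)|g(t)|\big\}+O(e^{-(\ell+\delta')R}),\tag{6}$$

uniformly in $t$, for some $\delta'>0$.

Fix a small $\tau_0>0$. For large $R$ and $0<\tau\le\tau_0$, the expression in braces has one sign and magnitude at least $c\tau^p$. For $\tau\le1/R$, we have $\lambda\cdot x(t)=\ell R+O(1)$. The integral of the main term over $\tau\le\tau_0$ therefore has magnitude at least $c'R^{-p}e^{-\ell R}$.

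On $\tau>\tau_0$, the main term is $O(Re^{-(\ell+\delta'')R})$ for some $\delta''>0$. This part and the remainder in (6) are both negligible. Hence $\int_0^1S\ne0$ for large $R$, a contradiction. ∎

### A.3 Poles fix the frame

For $E\subset\mathbb C$, let $E^{(n)}$ be the result of passing $n$ times to the set of accumulation points.

**Lemma A.3 (after Fefferman, 1994).** *Let $F(z)=G((\tanh(\eta_jz+b_j))_j)$ be a real network with $L$ hidden layers. Let $E_1$ be the set of poles of its first-layer units. The singular set $\mathcal S$ of its analytic continuation is determined by $F|_{\mathbb R}$, and $\mathcal S^{(L-1)}\subset E_1$. Equality holds if (G2) holds and the $\eta_j$ are nonzero with irrational pairwise ratios.*

*Proof.* Each activation is meromorphic with pole set $i\varpi(\mathbb Z+\frac12)$, where $\varpi$ is $\pi$ or $2\pi$. Put $E_0=\emptyset$. Form $E_l$ by adding to $E_{l-1}$ the points outside it where a layer-$l$ preactivation lies in the pole set.

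Inductively, $E_{l-1}$ is closed, countable and disjoint from $\mathbb R$, so its complement is connected. The layer-$l$ preactivations are holomorphic there and real on $\mathbb R$, so none is identically a pole value. The added points are therefore closed and discrete in $\mathbb C\setminus E_{l-1}$. This continues the induction and gives $E_l^{(1)}\subset E_{l-1}$.

Let $\mathcal S\subset E_L$ be the set of points across which $F$ has no holomorphic extension. By the identity theorem it depends only on $F|_{\mathbb R}$. The inclusion $\mathcal S^{(L-1)}\subset E_1$ follows.

For equality, call $z\in E_l\setminus E_{l-1}$ *exclusive at level $l$* if exactly one layer-$l$ unit has a pole there. Every point of $E_1$ is exclusive, because the poles of unit $j$ have imaginary parts $\pi(\nu+\frac12)/\eta_j$, $\nu\in\mathbb Z$. Every exclusive point at level $L$ lies in $\mathcal S$, because the output columns are nonzero. It remains to show that an exclusive point $z$ at level $l<L$ is an accumulation point of exclusive points at level $l+1$.

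Let $\psi_1,\dots,\psi_n$ be the next layer's preactivations, and let $a_1,\dots,a_n$ be their weights on the singular unit. Then $\psi_1$ has a pole at $z$, while each $\psi_j-(a_j/a_1)\psi_1$ is holomorphic there. The open mapping theorem for $1/\psi_1$ gives, for large integers $\nu$, points $z_\nu\to z$ outside $E_l$ with $\psi_1(z_\nu)=i\varpi(\nu+\frac12)$. Hence

$$\psi_j(z_\nu)/(i\varpi)=(a_j/a_1)\nu+\text{constant}+o(1).$$

Suppose a unit $j\ne1$ had poles at both $z_\nu$ and $z_{\nu'}$, with $0<|\nu-\nu'|<n$. Then $(a_j/a_1)(\nu-\nu')$ would be within $o(1)$ of an integer, which irrationality forbids for large $\nu$. So among $n$ consecutive large indices, each of the other $n-1$ units has a pole for at most one. At least one of these points is exclusive. ∎

**Proof of Theorem 2.** Let $N$ and $\tilde N$ belong to the teacher and to a correct student. Proposition A.2 gives

$$\tilde N(t,x)=N(t,x-f(t))+f'(t)-sf(t).$$

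By (G1), we can choose $\xi$ so that the teacher's numbers $w_j\cdot\xi$ are nonzero with irrational ratios. Fix $t$ and restrict both sides to $x=z\xi$. Additive constants do not change singular sets. By Lemma A.3, every first-layer pole on the right is therefore a first-layer pole on the left.

The poles of teacher unit $j$ on the right have real part

$$\frac{w_j\cdot f(t)-c_jt-b_j}{w_j\cdot\xi}.$$

The real parts on the left are given by finitely many affine functions of $t$. The displayed analytic function agrees with one of them at infinitely many $t\in[0,1]$, hence identically. Thus $w_j\cdot f$ is affine. It vanishes at $0$ and $1$, so it is zero. Since the $w_j$ span $\mathbb R^d$, $f=0$. ∎

## B Exclusion under every weight and coupling

Assume the hypotheses of Theorem 1, and put $r=v_*(Z)-U$. Let $J(t,x)$ be the Jacobian of the teacher's output with respect to its second-layer preactivations, with $J=I$ if $L=1$. It is bounded and analytic.

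### B.1 The unused neuron

**Lemma B.1.** *Let $T$ have any law on $[0,1]$, and let $W$ be any random positive-semidefinite matrix with finite risk on $\mathcal V_{m,B}$. If $v_*$ minimizes that risk, then $J(Z)^\top\mathbb E[Wr\mid Z]=0$ almost surely.*

*Proof.* The risk stays finite when one output bias is perturbed, so $\mathbb E\operatorname{tr}W<\infty$. Cauchy–Schwarz then gives $\mathbb E|Wr|<\infty$.

Give an unused first-layer unit small input parameters $(\omega,b)\in\mathbb R^{1+d}\times\mathbb R$ and outgoing weights $\epsilon a$. The resulting field is

$$v_*(z)+\epsilon J(z)a\tanh(\omega\cdot z+b)+O(\epsilon^2),$$

uniformly in $z=(t,x)$. Minimality at $\epsilon=0$ gives

$$\int\tanh(\omega\cdot z+b)\,\nu(dz)=0,\qquad \nu(A):=\mathbb E[a^\top J^\top Wr\,\mathbf 1_{Z\in A}].$$

The signed measure $\nu$ is finite. The integral is analytic in $b$, so it vanishes for all real $b$.

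Differentiate in $b$ and take Fourier transforms. The transform $\pi\tau/\sinh(\pi\tau/2)$ of $\operatorname{sech}^2$ has no real zeros, so $\hat\nu$ vanishes on the line $\mathbb R\omega$. Small vectors $\omega$ cover all directions. Hence $\nu=0$ for every $a$. ∎

**Lemma B.2.** *For each $t$, $J(t,x)$ has rank $d$ for Lebesgue-almost every $x$. For every coupling and standard path, $J(Z)$ has rank $d$ almost surely.*

*Proof.* Put $Q=\det(JJ^\top)$. Along a regular direction, the first layer tends to a vertex of the cube. The Jacobian of $G$ factors as $JA_2$, so (G3) gives $Q(t,\cdot)\not\equiv0$. Analyticity proves the first claim.

If $\gamma\not\equiv0$, then $X_t$ has a density for all but finitely many $t$, which proves the second. If $\gamma\equiv0$, the function $t\mapsto Q(t,X_t)$ is analytic and almost surely nonzero at $t=0$. It therefore has finitely many zeros in $[0,1]$, and $T$ almost surely avoids them. ∎

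### B.2 No standard path has the teacher's velocity

**Lemma B.3.** *If $s\ne0$, then for every coupling and standard path, $u\ne v_*$ on a set of positive $\mu$-measure.*

*Proof.* Suppose $u=v_*$ almost everywhere, and let $\Phi_{t,t_1}$ be the teacher flow from time $t$ to time $t_1$. For $\phi\in C_c^\infty$, put $\psi(t,x)=\phi(\Phi_{t,t_1}(x))$. Then $\partial_t\psi+v_*\cdot\nabla\psi=0$, so

$$\mathbb E\phi(X_{t_1})-\mathbb E\psi(0,X_0)=\int_0^{t_1}\mathbb E[\nabla\psi\cdot(u-v_*)(t,X_t)]\,dt=0.$$

Thus $X_t$ has the law of $\Phi_{0,t}(X_0)$. In particular, for $t\in[0,1]$,

$$\mathbb E|\Phi_{0,t}(X_0)|^2=(\alpha_t^2+\gamma_t^2)d+2\alpha_t\beta_t\,\mathbb E[X_0\cdot Y]+\beta_t^2\,\mathbb E|Y|^2.\tag{7}$$

The right side is analytic on $\mathbb R$ and grows polynomially.

The network, and hence the left side, is defined for all real $t$. We show that the left side is also analytic. The process $V_t=e^{-st}\Phi_{0,t}(X_0)$ solves

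$$\dot V=e^{-st}N(t,e^{st}V).$$

Fix a real $t_0$. For complex $(t,V)$ with $|t-t_0|<\epsilon$ and $|\operatorname{Im}V|<\epsilon$, each preactivation $\chi_j=e^{st}w_j\cdot V+c_jt+b_j$ satisfies

$$|\operatorname{Im}\chi_j|\le C\epsilon(1+|\operatorname{Re}\chi_j|).$$

On this region, $\tanh\chi_j$ is uniformly close to $[-1,1]$ when $\epsilon$ is small. The right side of the differential equation is therefore holomorphic and bounded there.

By Cauchy's existence theorem, $V_t$ extends holomorphically to a disc about $t_0$ whose radius does not depend on the real value $V_{t_0}$, with $|V_t-V_{t_0}|\le\epsilon$. Dominated convergence makes $\mathbb E[e^{2st}\sum_iV_{t,i}^2]$ holomorphic on that disc. Hence (7) holds on all of $\mathbb R$.

For $st\ge0$, however, $|V_t-X_0|\le C_0:=\|N\|_\infty/|s|$. The left side of (7) is then at least $e^{2st}\,\mathbb E(|X_0|-C_0)_+^2$, which grows exponentially. This is a contradiction. ∎

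### B.3 Proof of Theorem 1

By Theorem 2, the only correct field is $v_*$. If it minimizes the risk, Lemmas B.1 and B.2 give $\mathbb E[Wr\mid Z]=0$. Conversely, this condition removes the cross term in $\mathcal R_W(v)-\mathcal R_W(v_*)$, so it makes $v_*$ a minimizer. This proves the statement about label-dependent weights.

For $W=W(Z)\succ0$, the condition reads $We=0$, which contradicts Lemma B.3. This proves (2).

Finally, perturbing $s$ shows that $\mathbb E[X_T^\top WX_T]<\infty$. For $B<\infty$, the loss is dominated on the class by $C(r^\top Wr+X_T^\top WX_T+\operatorname{tr}W)$. The risk is therefore continuous on the compact parameter box and attains its minimum. ∎

## C Floors and repair

We work in the setting of Section 4, and $\|\cdot\|$ denotes the $L^2(\mu)$ norm. Let $P(z)$ be the orthogonal projector onto $e(z)^\perp$, with $P=0$ where $e=0$. Thus $PF=0$ exactly where $F\wedge e=0$.

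### C.1 The residual at infinity

Set

$$\sigma=\exp s,\qquad D=(1-t)^2+\sigma^2t^2,\qquad a=\frac{D'}{2D},\qquad \chi=1-(1-ta)\frac{\sigma-1}{s}.$$

For regular $\xi$, let $h_\xi=G((\operatorname{sign}w_j\cdot\xi)_j)$ be the teacher's limit in that direction.

**Lemma C.1.** *Almost every teacher has the following properties.*

*(i) For $0<t<1$ and regular $\xi$, as $R\to\infty$,*

$$e(t,R\xi)=(s-a(t))R\xi+\chi(t)h_\xi+o(1).$$

*(ii) The equation $a(t)=s$ has a solution in $[0,1]$. Every such solution lies in $(0,1)$ and has $\chi(t)\neq0$.*

*(iii) The vectors $h_\xi$ span $\mathbb R^d$. For each $t\in[0,1]$, so do the values of $e(t,\cdot)$.*

*Proof.* (i) In Lemma A.1, $H:=H(1)=(\sigma-1)h_\xi/s$. For the Gaussian target $\varphi_1$, the reference velocity is $H+a(t)(x-tH)$. Under that target, $Y$ given $X_t=R\xi$ has the law of $y_R+\Gamma$. Here $y_R=(t\sigma^2/D)R\xi+O(1)$, and $\Gamma$ is a centered Gaussian whose law does not depend on $R$.

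With $\omega=p_1/\varphi_1$, the true conditional mean of $Y$ is

$$y_R+\frac{\mathbb E[\Gamma\,\omega(y_R+\Gamma)]}{\mathbb E[\omega(y_R+\Gamma)]}.$$

By Lemma A.1, $\omega(y_R+\Gamma)\to1$ pointwise. For a small fixed $\epsilon$ and large $R$, it is at most $2$ on $|\Gamma|\le\epsilon R$, and at most $\exp(C'(1+|\Gamma|))$ elsewhere. The fraction thus tends to zero by dominated convergence.

Since $u=(\mathbb E[Y\mid X_t=x]-x)/(1-t)$, we obtain $u(t,R\xi)=H+a(R\xi-tH)+o(1)$. Subtracting this from $v_*(t,R\xi)=sR\xi+h_\xi+o(1)$ proves (i).

(ii) A solution exists because $\int_0^1a=s$. Since $a(0)=-1$ and $a(1)=1$, all solutions are interior when $s\ne\pm1$.

Suppose $a(t_0)=s$ and $\chi(t_0)=0$. Using also $1-ta=(1-t)/D$, we get

$$t_0=\frac1s-\frac1{\sigma-1},\qquad (1-t_0)(\sigma-1)=sD(t_0).$$

The first expression is analytic in $s\in\mathbb R$, its singularity at zero being removable. Substitute it into the second equation. As $s\to\infty$, the two sides are asymptotic to $\sigma$ and $\sigma^2/s$. They therefore agree only for a discrete set of $s$.

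(iii) Fix the first layer, and choose $d$ linearly independent $w_j$. All $2^d$ sign patterns of these units occur at regular directions. Consider a head that carries these coordinates separately through the hidden layers. With small weights it applies to each a function $\psi$ with $\psi(1)\ne\psi(-1)$, so its limits $\{\psi(\pm1)\}^d$ span $\mathbb R^d$.

Some determinant of limits is thus a nonzero analytic function of the head parameters. Fubini's theorem gives the first claim.

If $a(t)\ne s$, then $e(t,R\xi)/R\to(s-a(t))\xi$ for every regular $\xi$. At the endpoints this follows from $u(0,x)=\mathbb EY-x$ and $u(1,x)=x$. If $a(t)=s$, then $e(t,R\xi)\to\chi(t)h_\xi$. In both cases the limits span $\mathbb R^d$. ∎

**Lemma C.2.** *Let $d\ge2$, and let the teacher be generic and satisfy Lemma C.1. Let $F$ be a finite linear combination of*

- *differences $v-v_*$, with $v$ of any widths, and*
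- *parameter derivatives of $v_\theta$, taken at parameters of widths $k$ with $v_\theta=v_*$.*

*If $PF=0$ $\mu$-almost everywhere, then $F=0$.*

*Proof.* We first check that any parameter of widths $k$ representing $v_*$ has first-layer vectors $\tilde w_i$ independent over $\mathbb Q$. Choose $\xi$ orthogonal to no nonzero rational combination of the $w_j$ and $\tilde w_i$. By Lemma A.3, on the line $z\xi$ at $t=0$, a pole of teacher unit $j$ is also a pole of some unit $i$.

Comparing imaginary parts gives $\tilde w_i\cdot\xi=q\,w_j\cdot\xi$ for a nonzero rational $q$, and hence $\tilde w_i=qw_j$. By (G1), distinct $j$ give distinct $i$. The widths are equal, so this accounts for all the $\tilde w_i$.

At such a parameter, each exponent in (3) comes from a single multi-index. By uniqueness, its coefficient is the teacher's coefficient $g_\lambda$. The series is holomorphic in $\zeta$ and in the remaining parameters, so it can be differentiated termwise. Consequently, in a cone about any regular direction,

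$$F(t,x)=s'x+\sum_\lambda\big(p_\lambda(t)+(\ell_\lambda\cdot x)\,g_\lambda(t)\big)e^{-\lambda\cdot x},\qquad \ell_0=0,\tag{8}$$

with a scalar $s'$, analytic $p_\lambda$ and constant vectors $\ell_\lambda$. Differences $v-v_*$ contribute only to $s'$ and the $p_\lambda$.

By continuity, $F\wedge e=0$ throughout $(0,1)\times\mathbb R^d$. Choose a cone with $h_\xi=h\neq0$ and a time $t_0$ with $a(t_0)=s$. Dividing $(F\wedge e)(t_0,R\xi)$ by $R$ and letting $R\to\infty$ gives

$$s'\chi(t_0)\,\xi\wedge h=0$$

for an open set of $\xi$. Since $d\ge2$, this forces $s'=0$.

If $F\neq0$, isolate the leading term of (8) in a narrower cone. Put $b=g_\lambda$ if $\ell_\lambda\ne0$ and $g_\lambda\not\equiv0$, and put $b=p_\lambda$ otherwise. Choose $t\in(0,1)$ with $b(t)\ne0$ and $a(t)\ne s$.

For an open set of $\xi$, the line spanned by $F(t,R\xi)$ tends to $\mathbb Rb(t)$, while the line spanned by $e(t,R\xi)$ tends to $\mathbb R\xi$. These cannot coincide on an open set. ∎

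### C.2 Proof of Theorem 3

On the parameter box, $\theta\mapsto v_\theta$ is continuous in $L^2(\mu)$. The endpoint law is continuous in $W_2$, because the flows depend continuously on $\theta$ and are bounded by $C(1+|x|)$.

Suppose (a) or (b) fails. Then there are weights $W_n$ and minimizers $v_n$ whose endpoint errors tend to zero. Along a subsequence the parameters converge. The limit is correct, so it represents $v_*$ by Theorem 2.

(a) Admissibility gives $\int\operatorname{tr}W_n\,dt<\infty$, and we normalize this integral to one. Along a further subsequence, $W_n(t)\,dt$ converges weakly to $W(t)\,\pi(dt)$. Here $\pi$ is a probability measure on $[0,1]$, $W\succeq0$ and $\operatorname{tr}W=1$.

The second-moment matrix of $v_\theta(t,X_t)-U$ is jointly continuous in $(t,\theta)$. Passing to the limit in $\mathcal R_{W_n}(v_n)\le\mathcal R_{W_n}(v)$ shows that $v_*$ minimizes the risk with time law $\pi$ and weight $W$.

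Every $X_t$ has a positive density. Lemmas B.1 and B.2 therefore give $W(t)e(t,\cdot)\equiv0$ for $\pi$-almost every $t$. Lemma C.1(iii) forces $W(t)=0$, which contradicts $\operatorname{tr}W=1$.

(b) Along a further subsequence, $W_n$ converges weak-star in $L^\infty(\mu)$ to some $W$ with $I\preceq W\preceq\kappa I$. Since $\|v_n-v_*\|\to0$, the same passage to the limit shows that $v_*$ minimizes $\mathcal R_W$. This contradicts Theorem 1.

(c) Take $W_\kappa=I+(\kappa-1)P$. Since $Pe=0$, the risk equals a constant plus

$$\|v-u\|^2+(\kappa-1)\|P(v-v_*)\|^2.$$

Every minimizer thus satisfies $(\kappa-1)\|P(v-v_*)\|^2\le\|e\|^2$. By Lemma C.2, every parameter limit of minimizers as $\kappa\to\infty$ represents $v_*$. Compactness and continuity finish the proof. ∎

### C.3 Proof of Theorem 4

**(a)** By Theorem 2, the risk's derivative in $s$ at every correct parameter is $2\mathbb E[X_T\cdot(v_*(Z)-U)]$. We show that this is nonzero for almost every teacher.

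Scale the teacher's output layer by $\tau$, giving the field $sx+\tau N$. Let $Y_\tau$ be its endpoint from a Gaussian independent of $X_0$. With $X_T$ and $U$ built from $Y_\tau$, put

$$\Lambda(\tau)=\mathbb E\big[X_T\cdot(sX_T+\tau N(T,X_T)-U)\big].$$

The field $N$ is holomorphic, bounded and Lipschitz on a strip $|\operatorname{Im}x|<\epsilon$. By Grönwall's inequality, $Y_\tau$ extends holomorphically to a fixed disc about any real $\tau_0$, with $|Y_\tau-Y_{\tau_0}|\le C|\tau-\tau_0|$ uniformly in the initial point. Hence $\Lambda$ is real-analytic.

At $\tau=0$ we recover the Gaussian example of Anonymous (2027, equation (3)):

$$\Lambda(0)=d\Big[\frac{s(1+\sigma^2)}3-\frac{\sigma^2-1}2\Big].$$

This vanishes only at the finitely many solutions of $s=\frac32\tanh s$. For every other $s$, the zeros of $\Lambda$ are countable. Polar coordinates in the output-layer parameters and Fubini's theorem prove (a).

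**(b)** *Local form of the class.* Let $\varrho$ be the largest dimension spanned by the parameter derivatives of $v_\theta$, over parameters of widths $k$. Choose $\varrho$ point evaluations of coordinates of $v_\theta$ so that the resulting map $\Pi(\theta)\in\mathbb R^\varrho$ is a submersion somewhere.

By analyticity, $\Pi$ is a submersion off a null set. Its critical values are null by Sard's theorem, so their preimage is null too. For almost every teacher, $\Pi$ is therefore a submersion at *every* $\theta_0$ with $v_{\theta_0}=v_*$.

Near such a $\theta_0$, the kernel of $\partial_\theta v_\theta$ is contained in that of $\partial_\theta\Pi$, and maximality of $\varrho$ makes the two equal. So $v_\theta$ locally depends only on $y=\Pi(\theta)-\Pi(\theta_*)$. Parameter derivatives grow polynomially in $x$, and $\mu$ has all moments, so

$$v_\theta=v_*+F_{\theta_0}y+O(|y|^2)\quad\text{in }L^2(\mu).\tag{9}$$

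The columns of $F_{\theta_0}$ are linearly independent parameter derivatives. By Lemma C.2, after shrinking the neighborhood,

$$\|P(v_\theta-v_*)\|\ge c|y|.\tag{10}$$

Cover the compact set $\{\theta:\|\theta\|_\infty\le B,\ v_\theta=v_*\}$ by finitely many such open neighborhoods. Let $F_1,\dots,F_n$ be a basis for the span $\mathcal F$ of all their columns.

*Stationarity.* Put $\omega=|e|/(1+\sum_i|F_i|)$. The matrix $\mathbb E[\omega F_i^\top PF_j]$ is finite, and it is positive definite by Lemma C.2. We can therefore choose $\bar F\in\mathcal F$ so that $\eta=\omega P\bar F$ satisfies

$$\mathbb E[F\cdot(e+\eta)]=0\quad(F\in\mathcal F),\qquad \eta\cdot e=0,\qquad|\eta|\le C_1|e|.\tag{11}$$

There is then a constant $C_2$ with

$$\big|\mathbb E[(v-v_*)\cdot(e+\eta)]\big|\le C_2\|P(v-v_*)\|^2\qquad(v\in\mathcal V_{k,B}).\tag{12}$$

Inside the chosen neighborhoods, this follows from (9)–(11). On the compact remainder of the box, the left side is bounded, and $\|P(v-v_*)\|$ has a positive minimum by Lemma C.2.

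*The weight.* Put $W=I$ where $e=0$, and elsewhere put

$$W=I+\frac{\eta e^\top+e\eta^\top}{|e|^2}+(2C_1^2+2C_2)P.$$

This weight is bounded, and $We=e+\eta$. Consider a vector whose components along and across $e$ have lengths $\ell_1$ and $\ell_2$. The middle term contributes at least $-2C_1\ell_1\ell_2\ge-\ell_1^2/2-2C_1^2\ell_2^2$ to its quadratic form. Hence $W\succeq\frac12I+2C_2P$.

With $\Delta=v-v_*$, inequality (12) now gives

$$\mathcal R_W(v)-\mathcal R_W(v_*)=2\mathbb E[\Delta\cdot(e+\eta)]+\mathbb E[\Delta^\top W\Delta]\ge\tfrac12\|\Delta\|^2.$$

The weight $2W$ has the required spectral bounds and selects $v_*$ uniquely. ∎
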